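\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dlip}{d_{\mathrm{Lip}}}

\title{Comparing Random Probabilities in Polynomial Time:\\ Sharp rates and an optimal distance}
\author{Claude}
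\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical integral probability metrics (HIPMs) compare laws of random probabilities with an error that is polynomial in the sample size $n$, while the Wasserstein over Wasserstein distance only allows a logarithmic error. We determine how much of this gain is available in polynomial time, for random probabilities on $[0,1]^d$. 1) The optimal polynomial-time rate for estimating the Lipschitz HIPM is $(\log n)^{-1/d}$, the same as for Wasserstein over Wasserstein. No other convex symmetric class of test functions that separates probabilities restores a polynomial rate. 2) Testing is strictly easier, with optimal rate $(\log n)^{-1-1/d}$. 3) The testing rate is attained by an explicit kernel distance with parametric sample complexity, and no efficiently estimable distance controls the Lipschitz HIPM better. The upper bounds, and the optimality among kernel and sliced distances, are unconditional. The lower bounds against all algorithms assume that satisfiability, its gap version, and continuous learning with errors require exponential time. The main ingredient is a sharp reverse inequality between the kernel distance and the HIPM.
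\end{abstract}

\section{Introduction}

This work studies the time needed to compare two laws of random probabilities. Such laws describe priors and posteriors in Bayesian nonparametrics, and populations of documents, point clouds or datasets in machine learning. The classical way to compare them is the Wasserstein over Wasserstein distance $\W_\W$ \citep{Nguyen}. \citet{CL} asked for a distance that metrizes weak convergence, admits analytical bounds, and can be estimated with few samples and in little time. They proved that the empirical law converges in $\W_\W$ more slowly than any power of the sample size, even for a Dirichlet process. They then introduced the hierarchical integral probability metrics $d_\F$, whose Lipschitz version $\dlip$ has a polynomial rate.

The requirement on time was left open. Evaluating $d_\F$ is a non-concave maximization, and the gradient ascent proposed for it has no guarantee of reaching the maximum. This raises three questions.
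\begin{enumerate}
\item \emph{Estimation.} Can a fast algorithm attain a polynomial rate, for $\dlip$ or for a better chosen class $\F$?
\item \emph{Detection.} How small a value of $\dlip$ can a fast two-sample test detect?
\item \emph{Choice of the distance.} Among all distances that can be estimated quickly and at a polynomial rate, which one best controls $\dlip$?
\end{enumerate}
The last question has a direct statistical meaning. A bound $\dlip\le\epsilon$ says that the two laws give the same distribution, up to $\epsilon$, to every random mean $\int f\,\ddr\tilde P$ with $f$ $1$-Lipschitz.

Several fast distances are available. Kernels on probabilities obtained by composing two kernels go back to \citet{CS}, and their two-stage sampling was analysed by \citet{Szabo}. \citet{Bonet} use maximum mean discrepancies (MMDs) between laws of random probabilities, and \citet{PB} and \citet{Akbari} use slicing. The last work replaces the supremum in the HIPM by an average over a Gaussian process, and proves metrization of weak convergence and dimension-free rates. To our knowledge, the loss incurred with respect to $\dlip$ has not been quantified. Comparisons of Wasserstein distances with MMDs, such as those of \citet{VG}, concern a finite-dimensional base space.

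The closest hardness results concern max-sliced distances. \citet{WBX} prove that the kernel max-sliced $2$-Wasserstein distance is NP-hard to compute. \citet{NWR} give statistical query lower bounds for the spiked transport model, and \citet{Nietert} analyse local and global algorithms. These results do not determine the accuracy attainable in a given time on a fixed sample space, which for us may be the unit interval.

We answer the three questions on $[0,1]^d$. Table~\ref{tab} collects the rates. For estimation in polynomial time, the advantage of $\dlip$ over $\W_\W$ disappears. For testing, exactly one factor $\log n$ of it survives. This factor is captured by a closed-form MMD, denoted $\D$, which satisfies
\begin{equation}\label{eq:main}
c\,\D\;\le\;\dlip\;\le\;C\Big(\log\frac{2}{\D}\Big)^{-1-1/d}.
\end{equation}
The exponent is better than covering arguments suggest. A net of the Lipschitz ball at accuracy $\epsilon$ has $\exp(\Theta(\epsilon^{-d}))$ elements, whereas \eqref{eq:main} detects a discrepancy $\epsilon$ in time $\exp(O(\epsilon^{-d/(d+1)}))$. The power of $1/\epsilon$ thus stays below one in every dimension.

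\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Task & Unlimited time & Polynomial time & Lower bound assumes\\
\midrule
Estimating or testing $\W_\W$ & $(\log n)^{-1/d}$ & $(\log n)^{-1/d}$ & nothing\\
Estimating $\dlip$ & polynomial & $(\log n)^{-1/d}$ & (H2)\\
Testing $\dlip$ & polynomial & $(\log n)^{-1-1/d}$ & (H3)\\
Estimating $d_\F$ & depends on $\F$ & never polynomial & (H1)\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case rates. The hypotheses are stated in Section~\ref{sec:back}.}
\label{tab}
\end{table}

In summary, we i) prove the sharp inequality \eqref{eq:main} (Section~\ref{sec:metric}); ii) find the optimal polynomial-time rate for estimating $\dlip$, and rule out polynomial rates for the whole family of HIPMs (Section~\ref{sec:est}); iii) find the optimal rate for testing, and deduce that $\D$ is optimal among all efficiently estimable distances (Section~\ref{sec:test}); iv) show that the gap between statistics and computation already occurs at the Dirichlet process (Section~\ref{sec:dp}).

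\section{Background and main definition}\label{sec:back}

Let $\X=[0,1]^d$ with the Euclidean norm $|\cdot|$. We write $P(f)=\int f\,\ddr P$ for $P\in\PP(\X)$, and $\Lip(f)$ for the Lipschitz constant of $f$. The Wasserstein distance of order one is $\W$; applied to random variables, it refers to their laws. The distance $\W_\W$ is the Wasserstein distance on $\PP(\PP(\X))$ with ground metric $\W$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

For a class $\F$ of bounded measurable functions let $\mathcal I_\F(P,P')=\sup_{f\in\F}|P(f)-P'(f)|$. The HIPM of \citet{CL} is
\[
d_\F(\Q_1,\Q_2)=\sup_{f\in\F}\W\big(\tilde P_1(f),\tilde P_2(f)\big),\qquad \tilde P_i\sim\Q_i\in\PP(\PP(\X)),
\]
and $\dlip$ corresponds to the $1$-Lipschitz functions. It metrizes weak convergence and satisfies $\W(\E\tilde P_1,\E\tilde P_2)\le\dlip\le\W_\W$ (their Theorem 3.1 and Proposition 3.3).

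A \emph{hierarchical sample} of size $(n,m)$ from $\Q$ is obtained by drawing $n$ independent probabilities from $\Q$, and then $m$ independent observations from each. We denote by $\tilde\Q_{(n)}$ the empirical law of the $n$ probabilities, and by $\tilde\Q_{(n,m)}$ that of the $n$ empirical measures. Theorem 4.4 of \citet{CL} implies
\begin{equation}\label{eq:CL}
\sup_\Q\E\,\dlip(\tilde\Q_{(n,n)},\Q)\le Cn^{-1/(d+2)} .
\end{equation}

The distance that will turn out to be optimal is an MMD \citep{Gretton} for a two-level kernel in the spirit of \citet{CS}. It uses the same Mat\'ern function at both levels.

\begin{definition}\label{def:D}
Let $\kappa(r)=(1+r)e^{-r}$. The \emph{Mat\'ern over Mat\'ern distance} $\D$ is defined by
\begin{align*}
\rho(P,P')^2&=\iint\kappa(|x-y|)\,\ddr(P-P')(x)\,\ddr(P-P')(y),\\
\D(\Q_1,\Q_2)^2&=\iint\kappa\big(\rho(P,P')\big)\,\ddr(\Q_1-\Q_2)(P)\,\ddr(\Q_1-\Q_2)(P').
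\end{align*}
\end{definition}

Let $G$ be the centred Gaussian field on $\X$ with covariance $\kappa(|x-y|)$, so that $\rho(P,P')^2$ is the variance of $P(G)-P'(G)$. Let $R>0$ be independent of $G$ with $R^{-2}\sim\chi^2_3$. It has density $\sqrt{2/\pi}\,t^{-4}e^{-1/(2t^2)}$, and $\E R^2=1$. The characteristic function of Student's law with three degrees of freedom gives $\kappa(r)=\E e^{-R^2r^2/2}$. Hence
\begin{equation}\label{eq:rep}
\D(\Q_1,\Q_2)^2=\E|\Phi(RG)|^2,\qquad\text{where}\quad\Phi(u)=\int e^{\ii P(u)}\,\ddr(\Q_1-\Q_2)(P).
\end{equation}
In particular $\D$ satisfies the triangle inequality. Since $0<\kappa\le1$, we also have $\D\le\sqrt2$.

\begin{definition}\label{def:eff}
A \emph{procedure} receives independent hierarchical samples of size $(n,n)$ from $\Q_1$ and $\Q_2$. It is \emph{efficient} if it is a randomized algorithm that reads binary digits of the observations and stops in time $O(n^a)$ for some $a$. The \emph{risk} of an estimator $\hat\Delta$ of a distance $\Delta$ is
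\[
\mathcal R_n=\sup_{\Q_1,\Q_2}\E|\hat\Delta-\Delta(\Q_1,\Q_2)|.
\]
The \emph{radius} $\epsilon_n$ of a test for $\Delta$ is the infimum of the $\epsilon>0$ such that, with probability at least $3/4$, the test accepts whenever $\Q_1=\Q_2$ and rejects whenever $\Delta(\Q_1,\Q_2)\ge\epsilon$.
\end{definition}

We conclude this section with the hypotheses used in the lower bounds. In all of them algorithms are randomized, and must be correct with probability at least $2/3$ for all large input sizes.

\begin{itemize}
\item[(H1)] \emph{Exponential time hypothesis} \citep{IP}. For some $c_0>0$, no algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{c_0N})$.

\item[(H2)] \emph{Gap exponential time hypothesis} \citep{Dinur,MR}. For some $c_0,\delta>0$, no algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least a fraction $\delta$ of the clauses.

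\item[(H3)] \emph{Exponential hardness of continuous learning with errors.} Let $w$ be a hidden uniform unit vector of $\R^k$. One observes independent pairs $(y,z)$ with $y\sim N(0,I_k/(2\pi))$. In the null case $z$ is uniform on $[0,1)$ and independent of $y$. In the planted case $z=2\sqrt k\,w\cdot y+\zeta \bmod 1$, with independent noise $\zeta\sim N(0,1/(32\pi))$. For some $c_0>0$, no algorithm distinguishes the two cases in time $O(2^{c_0k})$.
\end{itemize}

The problem in (H3) is that of \citet{BRST}, with parameters $\gamma=2\sqrt k$ and $\beta=1/4$. They give a polynomial-time quantum reduction to it from approximating worst-case lattice problems of the same dimension within polynomial factors. The best known algorithms for those problems take exponential time. Hypothesis (H3) is the corresponding exponential assumption, and is stronger than the conclusion of their theorem.

\section{Topological and metric properties}\label{sec:metric}

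In this section we compare $\D$ with $\dlip$. No hypothesis is needed. The first direction is elementary, and shows that $\D$ inherits the known analytical upper bounds.

\begin{proposition}\label{pr:upper}
We have $\D\le\W_\W$ and $\D\le C_0\,\dlip$, where $C_0^2=\E\,\Lip(G)^2<\infty$.
\end{proposition}

The reverse direction is the main analytical result of the paper.

\begin{theorem}\label{th:reverse}
For all $\Q_1,\Q_2\in\PP(\PP(\X))$,
\[
\dlip(\Q_1,\Q_2)\le C\Big(\log\frac2{\D(\Q_1,\Q_2)}\Big)^{-1-1/d},
\]
where the right-hand side is zero if $\D(\Q_1,\Q_2)=0$. In particular $\D$ is a distance and metrizes weak convergence.
\end{theorem}

The exponent comes from balancing two costs. To bound $\dlip$ by $1/T$ one must control $\Phi(u)$ for every $T$-Lipschitz $u$, while \eqref{eq:rep} only controls an average. A rescaled Gaussian field reproduces $u$ down to a spatial scale $h$ with probability $\exp(-Ch^{-d})$. The remainder has size $Th$, which is far from negligible. However, $\Phi$ is an entire function, and polynomial extrapolation recovers the remainder at a cost $\exp(CTh)$. Both costs equal $e^{Ck}$ when $h=k^{-1/d}$ and $T=k^{1+1/d}$.

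The theorem also applies to the vertical sliced distance $\mathsf V=\E_G\,\W(\tilde P_1(G),\tilde P_2(G))$ of \citet{Akbari} with Mat\'ern slices. Indeed $|\Phi|\le2$ and $|\Phi(tG)|\le t\,\W(\tilde P_1(G),\tilde P_2(G))$, so $\D^2\le2\mathsf V$. No other kernel or law of the slices does better.

\begin{proposition}\label{pr:sharp}
Let $\Delta$ be either the MMD of a kernel $K$ on $\PP(\X)$ with $K(P,P)\le1$, or a sliced distance $\E_F\,\W(\tilde P_1(F),\tilde P_2(F))$, where $F$ is a random continuous function with $\E\|F\|_\infty\le1$. For every $k\ge1$ there are $\Q_1,\Q_2$ such that
\[
\dlip(\Q_1,\Q_2)\ge c\,k^{-1-1/d},\qquad \Delta(\Q_1,\Q_2)\le3\cdot2^{-k/2}.
\]
Thus Theorem~\ref{th:reverse} is sharp up to the constant.
\end{proposition}

If exact expressions are wanted, one can use $\D_*=\max\{\D/C_0,\W(\E\tilde P_1,\E\tilde P_2)\}$. It lies between $\W(\E\tilde P_1,\E\tilde P_2)$ and $\dlip$. By Theorem 3.5 of \citet{CL}, it therefore equals the distance between the base measures for two species sampling processes whose weights have the same law.

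\section{Sample and time complexity}\label{sec:est}

We begin with two benchmarks, both proved by standard arguments. The first shows that $\D$ has a parametric rate in every dimension.

\begin{proposition}\label{pr:sample}
For every $\Q$ we have $\E\,\D(\tilde\Q_{(n,m)},\Q)\le n^{-1/2}+m^{-1/2}$. The distance $\D$ between two hierarchical empirical laws is computed with $O(n^2m^2)$ evaluations of $\kappa$. Consequently $\D$ has an efficient estimator with $\mathcal R_n\le5/\sqrt n$.
\end{proposition}

The second reflects the metric entropy of the Wasserstein space \citep[see][]{Kloeckner}. Its lower bound uses a random support, as in \citet{NWR}.

\begin{proposition}\label{pr:wow}
The distance $\W_\W$ has an efficient estimator and an efficient test whose risk and radius are at most $C(\log n)^{-1/d}$. Every estimator and every test, efficient or not, has risk or radius at least $c(\log n)^{-1/d}$.
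\end{proposition}

The lower bound remains valid if the $n$ probabilities are observed exactly. Hence, for $d\ge2$, the upper bound $\log\log n/\log n$ stated in Theorem 4.1 of \citet{CL} must be replaced by $(\log n)^{-1/d}$. This only strengthens their conclusion about $\W_\W$.

By \eqref{eq:CL}, the distance $\dlip$ can be estimated at a polynomial rate. In polynomial time, its rate is that of $\W_\W$.

\begin{theorem}\label{th:est}
The distance $\dlip$ has an efficient estimator with $\mathcal R_n\le C(\log n)^{-1/d}$. Under \textup{(H2)}, every efficient estimator of $\dlip$ satisfies
\[
\limsup_{n\to\infty}\,(\log n)^{1/d}\,\mathcal R_n>0 .
\]
Moreover, computing $\dlip$ between two given finitely supported laws is NP-hard, even for $d=1$ and probabilities with at most nine atoms.
\end{theorem}

One might hope to avoid this with a much smaller class of test functions, such as the unit ball of a Gaussian reproducing kernel Hilbert space. The next result excludes a polynomial rate as soon as the class is rich enough to define a distance.

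\begin{theorem}\label{th:all}
Let $\F$ be any convex symmetric class of bounded measurable functions on $\X$ such that $\mathcal I_\F$ is a finite distance on $\PP(\X)$. Under \textup{(H1)}, no efficient estimator of $d_\F$ has $\mathcal R_n=O(n^{-\gamma})$ for any $\gamma>0$.
\end{theorem}

These are the assumptions on $\F$ in Lemma 3.2 of \citet{CL}, which is used there to verify metrization of weak convergence. No regularity or computability of $\F$ is required.

\section{Two-sample testing and optimality of the distance}\label{sec:test}

A test has to detect a discrepancy, but need not measure it. By Theorem~\ref{th:reverse} and Proposition~\ref{pr:sample}, thresholding $\D$ detects values of $\dlip$ below the estimation error of Theorem~\ref{th:est}. No efficient test improves on its rate.

\begin{theorem}\label{th:test}
The efficient test that rejects when the estimator of Proposition~\ref{pr:sample} exceeds $20/\sqrt n$ has radius $\epsilon_n\le C(\log n)^{-1-1/d}$ for $\dlip$. Under \textup{(H3)}, every efficient test for $\dlip$ satisfies
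\[
\limsup_{n\to\infty}\,(\log n)^{1+1/d}\,\epsilon_n>0 .
\]
\end{theorem}

Every efficiently estimable distance provides a test. This gives the answer to the third question of the introduction.

\begin{corollary}\label{co:opt}
Assume \textup{(H3)}. Let $\Delta\ge0$ be any function of two laws that vanishes when they are equal, and that has an efficient estimator with risk $O(n^{-\gamma})$ for some $\gamma>0$. If $\dlip\le\omega(\Delta)$ for a nondecreasing function $\omega$, then
\[
\limsup_{t\to0}\,\omega(t)\,\big(\log(1/t)\big)^{1+1/d}>0 .
\]
\end{corollary}

The corollary makes no assumption on the form of $\Delta$. It covers entropic regularizations, convex relaxations and learned discrepancies, whenever they can be estimated efficiently at a polynomial rate. None of them controls $\dlip$ with a modulus of smaller order than $\D$ does.

\section{Application: Goodness of fit for the Dirichlet process}\label{sec:dp}

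The laws used in the lower bounds above are built for the purpose. The slow convergence of $\W_\W$, in contrast, occurs at the Dirichlet process. We show that the computational obstruction for $\dlip$ occurs there too.

A $t$-clause on $q$ Boolean variables is an ordered tuple $(\ell_1,\dots,\ell_t)$ of literals on distinct variables. An assignment $\sigma$ gives each literal a value $\sigma(\ell)\in\{\pm1\}$. The planted law of $\sigma$ has density $1+\frac12\prod_i\sigma(\ell_i)$ with respect to the uniform law on $t$-clauses. The following is a special case of Conjecture 1.5 of \citet{FPV}.
\begin{itemize}
\item[(H4)] For every even $t\ge4$, no polynomial-time algorithm distinguishes the uniform law from all planted laws using $q^{t/2-1}$ independent clauses.
\end{itemize}

\begin{theorem}\label{th:dp}
Let $\Q_0$ be the law of the Dirichlet process with rational concentration $\alpha>0$ and uniform base measure on $\X$. Let $\gamma>0$ and $\Q_2=\Q_0$. Under \textup{(H4)}, no efficient test distinguishes, for all large $n$ and with error probabilities at most $1/4$, the hypothesis $\Q_1=\Q_0$ from the alternative
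\[
\frac12\le\frac{\ddr\Q_1}{\ddr\Q_0}\le\frac32,\qquad\dlip(\Q_1,\Q_0)\ge n^{-\gamma}.
\]
\end{theorem}

For $\gamma<1/(d+2)$, the bound \eqref{eq:CL} provides such a test if time is unlimited.

\paragraph{Practical conclusions}
A local ascent returns a lower bound on the empirical $\dlip$. A large output is therefore evidence of a difference, while a small output cannot in general certify closeness at a polynomial rate. If the aim is to test equality or to certify closeness, $\D$ needs no optimization and has the best possible worst-case order. The HIPM remains useful in analytical work, since every upper bound on it transfers to $\D$.

\section*{Limitations}

The lower bounds against all algorithms are conditional and hold along a subsequence of sample sizes. Some hypothesis is unavoidable: if $\mathrm P=\mathrm{NP}$, the empirical $\dlip$ can be approximated within $1/n$ in polynomial time. All rates are worst-case, and do not exclude that local ascent succeeds on particular pairs of laws. We have not optimized the constants or their dependence on $d$, and we make no claim about performance at moderate sample sizes. Finally, Theorems~\ref{th:all} and~\ref{th:dp} exclude polynomial rates but do not identify the exact ones.

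\appendix
\section{Proofs}

\subsection*{Preliminaries}

\emph{The Mat\'ern field.} Put $s=(d+3)/2$. The field $G$ has spectral density proportional to $(1+|\xi|^2)^{-s}$. We use three facts about it; see Section 3.1 and Lemma 3 of \citet{vdVvZ11}.
\begin{itemize}
\item[(G1)] $G$ has a version in $C^1(\X)$. By Fernique's theorem, $\E\,\Lip(G)^2<\infty$.
\item[(G2)] Its Cameron--Martin space $\HH$ contains the restriction to $\X$ of every $v$ in the Sobolev space $H^s(\R^d)$, with $\|v\|_\HH\le C\|v\|_{H^s}$.
\item[(G3)] $\Pr(\|G\|_\infty\le\epsilon)\ge\exp(-C\epsilon^{-2d/3})$ for $0<\epsilon\le1$.
\end{itemize}

\emph{Extrapolation.} The next lemma is the classical error bound for Lagrange interpolation, used outside the interval of the nodes.

\begin{lemma}\label{le:extra}
Let $r\ge1$ be an integer, $0<\eta\le1$, and $z_l=z_0+l\eta/r$ for $0\le l\le r$. Let $z\in\R$ satisfy $|z-z_l|\le2$ for all $l$. There are real numbers $c_0,\dots,c_r$ with $\sum_l|c_l|\le(4e/\eta)^r$ such that
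\[
\Big|e^{\ii\theta z}-\sum_{l=0}^rc_le^{\ii\theta z_l}\Big|\le e^{-r}\qquad\text{for all real }\theta\text{ with }15|\theta|\le r .
\]
\end{lemma}

\begin{proof}
Take $c_l=\prod_{j\ne l}(z-z_j)/(z_l-z_j)$. Then $|c_l|\le(2r/\eta)^r/(l!(r-l)!)$, and these bounds sum to $(4r/\eta)^r/r!\le(4e/\eta)^r$. By the Hermite--Genocchi formula the error is at most
\[
\frac{(2|\theta|)^{r+1}}{(r+1)!}\le\Big(\frac{2e|\theta|}{r+1}\Big)^{r+1}\le e^{-r},
\]
because $2e^2<15$.
\end{proof}

\emph{Encoding vectors as probabilities.} If $1/h$ is an integer, the grid $\Gamma_h=\X\cap h\Z^d$ can be traversed by a path that starts at $0$, visits each point once, and has steps of length $h$. Given $k\ge1$, let $h_k$ be the largest number of the form $2^{-j}$ with $h_k^{-d}\ge2k+1$. Then $h_k\ge k^{-1/d}/6$. Call $x_0,x_1^+,x_1^-,\dots,x_k^+,x_k^-$ the first $2k+1$ points of the path in $\Gamma_{h_k}$. For $z\in\R^k$ with $|z|_1\le1$ define
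\[
P^z=\sum_{j=1}^k\big(\max(z_j,0)\,\delta_{x_j^+}+\max(-z_j,0)\,\delta_{x_j^-}\big)+(1-|z|_1)\,\delta_{x_0}.
\]
For $t\in[-1,1]^k$ set $f_t(x_j^\pm)=\pm h_kt_j/2$ and $f_t(x_0)=0$. The points are $h_k$-separated, so $f_t$ extends to a $1$-Lipschitz function on $\X$. We have
\begin{equation}\label{eq:enc}
P^z(f_t)=\frac{h_k}2\,t\cdot z,\qquad P^z-P^{-z}=\sum_jz_j\big(\delta_{x_j^+}-\delta_{x_j^-}\big).
\end{equation}

\emph{Finite precision.} The reductions below simulate hierarchical samples. Approximating each probability within $n^{-3}$ in total variation changes the law of the $2n^2$ observations by $O(1/n)$. This precision is reached in time polynomial in $n$ and in the size of the instance. We absorb the resulting $o(1)$ in the error probabilities.

\subsection*{Proof of Proposition~\ref{pr:upper}}

Since $|e^{\ii a}-e^{\ii b}|\le|a-b|$, we have $|\Phi(u)|\le\W(\tilde P_1(u),\tilde P_2(u))\le\Lip(u)\,\dlip$. With \eqref{eq:rep}, (G1) and $\E R^2=1$, this gives $\D\le C_0\dlip$.

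Let $\Psi(P)=e^{\ii RP(G)}$, a unit vector in the $L^2$ space of $(R,G)$. Then
\begin{equation}\label{eq:feature}
\D(\Q_1,\Q_2)=\Big\|\int\Psi\,\ddr(\Q_1-\Q_2)\Big\|_{L^2},\qquad\|\Psi(P)-\Psi(P')\|_{L^2}\le\rho(P,P').
\end{equation}
As $\kappa'(r)=-re^{-r}$, we have $\|G(x)-G(y)\|_{L^2}^2=2-2\kappa(|x-y|)\le|x-y|^2$. Integrating over a coupling of $P$ and $P'$ gives $\rho\le\W$. Integrating over a coupling of $\Q_1$ and $\Q_2$ in \eqref{eq:feature} then gives $\D\le\W_\W$.

\subsection*{Proof of Theorem~\ref{th:reverse}}

Write $\D=\D(\Q_1,\Q_2)$. Fix an integer $k\ge2$ and put
\[
h=k^{-1/d},\qquad T=k/h,\qquad\lambda=kh^{-3/2}.
\]
Then $2\le T\le k^2$, $1\le\lambda\le k^{5/2}$ and $Th^{1-s}=\lambda\sqrt k$. Let $\mathcal U$ be the set of functions $u$ on $\X$ with $u(0)=0$ and $\Lip(u)\le T$.

\medskip
\emph{Step 1: reducing to the characteristic functional.} We claim that
\begin{equation}\label{eq:s1}
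\dlip(\Q_1,\Q_2)\le\frac CT+CT\sup_{u\in\mathcal U}|\Phi(u)| .
\end{equation}
By duality, $\dlip$ is the supremum of $\int g(P(f))\,\ddr(\Q_1-\Q_2)(P)$ over $1$-Lipschitz $f$ and $g$ with $f(0)=0$ and $g(0)=0$. Since $|P(f)|\le\sqrt d$, we may assume that $g$ vanishes outside $[-2\sqrt d,2\sqrt d]$. Its Fourier transform then satisfies $|\hat g|\le C$.

Let $\chi$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment, and $\hat\chi$ is supported in $[-1,1]$. The convolution $g_T$ of $g$ with $T\chi(T\,\cdot)$ satisfies $\|g-g_T\|_\infty\le C/T$. By Fourier inversion,
\[
\int g_T(P(f))\,\ddr(\Q_1-\Q_2)(P)=\frac1{2\pi}\int_{-T}^T\hat g(t)\,\hat\chi(t/T)\,\Phi(tf)\,\ddr t .
\]
Since $tf\in\mathcal U$ for $|t|\le T$, this proves \eqref{eq:s1}.

\medskip
\emph{Step 2: from Lipschitz functions to smooth functions.} We claim that there are constants $B$ and $C_1$, depending only on $d$, such that
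\begin{equation}\label{eq:s2}
\sup_{u\in\mathcal U}|\Phi(u)|\le e^{C_1k}\sup_{v\in\mathcal V}|\Phi(v)|+\frac C{T^2},\qquad\mathcal V=\{v\in\HH:\|v\|_\HH\le B\lambda\sqrt k\}.
\end{equation}
Extend $u\in\mathcal U$ to a $T$-Lipschitz function on $\R^d$, and multiply it by a fixed smooth cutoff equal to one on $\X$. The result, still called $u$, satisfies $\Lip(u)+\|u\|_{H^1}\le CT$. Let $u_j$ be its convolution with a fixed smooth compactly supported mollifier at scale $2^{-j}h$. By Plancherel's identity and (G2),
\[
\|u-u_j\|_\infty\le Ck2^{-j},\qquad\|u_j\|_\HH\le CT(2^{-j}h)^{1-s}=C\lambda\sqrt k\,2^{j(s-1)} .
\]
Let $J=\lceil\log_2(kT^2)\rceil$, so that $J\le C\log k$ and $\|u-u_J\|_\infty\le CT^{-2}$. For $1\le j\le J$ put
\[
w_j=u_j-u_{j-1},\qquad\eta_j=2^{-js},\qquad r_j=\big\lceil15\|w_j\|_\infty+\log(JT^2)\big\rceil .
\]
Apply Lemma~\ref{le:extra} with $r=r_j$, $\eta=\eta_j$, $z_0=0$ and $z=1$. It gives nodes $z_{j,l}\in[0,\eta_j]$ and coefficients $c_{j,l}$ such that, for every $P\in\PP(\X)$,
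\[
\Big|e^{\ii P(w_j)}-\sum_lc_{j,l}\,e^{\ii P(z_{j,l}w_j)}\Big|\le\frac1{JT^2}.
\]
Multiply these $J$ approximations together, and then by $e^{\ii P(u_0)}$. Each exact factor has modulus one, so the total error is at most $(1+1/(JT^2))^J-1\le2T^{-2}$. Therefore
\begin{equation}\label{eq:prod}
\sup_P\Big|e^{\ii P(u)}-\sum_{\mathbf l}c_{\mathbf l}\,e^{\ii P(v_{\mathbf l})}\Big|\le\frac C{T^2},
\end{equation}
where $\mathbf l=(l_1,\dots,l_J)$, $c_{\mathbf l}=\prod_jc_{j,l_j}$ and $v_{\mathbf l}=u_0+\sum_jz_{j,l_j}w_j$.

The choice of $\eta_j$ gives
\[
\|v_{\mathbf l}\|_\HH\le C\lambda\sqrt k\Big(1+\sum_j\eta_j2^{j(s-1)}\Big)\le B\lambda\sqrt k .
\]
The coefficients satisfy
\[
\log\sum_{\mathbf l}|c_{\mathbf l}|\le\sum_{j=1}^Jr_j\log\frac{4e}{\eta_j}\le C\sum_{j=1}^Jj\,(k2^{-j}+\log k)\le C(k+\log^3k)\le C_1k .
\]
Integrating \eqref{eq:prod} against $\Q_1-\Q_2$ proves \eqref{eq:s2}.

\medskip
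\emph{Step 3: from smooth functions to the Gaussian average.} We claim that, for every $v\in\mathcal V$ and every integer $r\ge30k$,
\begin{equation}\label{eq:s3}
|\Phi(v)|\le e^{3r+Ck}\,\D+2e^{-r}.
\end{equation}
We combine extrapolation with a small ball probability and a Cameron--Martin shift. The last two are the ingredients of the concentration function of a Gaussian prior \citep{vdVvZ08}.

Apply Lemma~\ref{le:extra} with $z_l=1+l/r$ and $z=0$. Its coefficients satisfy $\sum_l|c_l|\le e^{3r}$. Let $\tau\in[\lambda,2\lambda]$ and $A=\{\|G\|_\infty\le h^{3/2}\}$. By (G3), $\Pr(A)\ge e^{-Ck}$. On $A$ we have $|\tau P(G)|\le2k$ for all $P$, and hence
\[
\sup_P\Big|1-\sum_lc_le^{\ii z_l\tau P(G)}\Big|\le e^{-r}.
\]
Multiply by $e^{\ii P(v)}$, integrate against $\Q_1-\Q_2$, and take the expectation given $A$. This yields
\begin{equation}\label{eq:cond}
|\Phi(v)|\le e^{Ck}\sum_l|c_l|\,\E|\Phi(v+z_l\tau G)|+2e^{-r}.
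\end{equation}

Put $\D_t^2=\E|\Phi(tG)|^2$. By the Cameron--Martin theorem, the law of $v+tG$ has a density with respect to that of $tG$, with second moment $\exp(\|v\|_\HH^2/t^2)$. The Cauchy--Schwarz inequality gives
\[
\E|\Phi(v+tG)|\le e^{B^2k/2}\,\D_t\qquad\text{for }t\ge\lambda .
\]
The density of $R$ is at least $c\lambda^{-4}$ on $[\lambda,4\lambda]$. By \eqref{eq:rep}, for every $z\in[1,2]$,
\[
\frac1\lambda\int_\lambda^{2\lambda}\D_{z\tau}\,\ddr\tau\le\Big(\frac1\lambda\int_\lambda^{4\lambda}\D_t^2\,\ddr t\Big)^{1/2}\le C\lambda^{3/2}\,\D\le e^{Ck}\,\D .
\]
Averaging \eqref{eq:cond} over $\tau\in[\lambda,2\lambda]$ proves \eqref{eq:s3}.

\medskip
\emph{Step 4: conclusion.} Take $r=\lceil C_1+30\rceil k$, so that $e^{C_1k-r}\le k^{-4}\le T^{-2}$. Chaining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} gives a constant $C_2$ such that
\[
\dlip(\Q_1,\Q_2)\le Ck^{-1-1/d}+e^{C_2k}\,\D\qquad\text{for all }k\ge2 .
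\]
If $\D=0$, let $k\to\infty$. If $0<\D\le e^{-4C_2}$, take $k=\lfloor\log(1/\D)/(2C_2)\rfloor$. The second term is then at most $\sqrt\D$, and both terms have the required order. If $\D>e^{-4C_2}$, use $\dlip\le\sqrt d$. The statement on weak convergence follows from Proposition~\ref{pr:upper} and the same property of $\dlip$.

\subsection*{Proof of Proposition~\ref{pr:sharp}}

We use the orthogonality of parities, as in statistical query lower bounds \citep{Blum}. Let $a$ be uniform on $\{\pm1\}^k$ and let $\Q$ be the law of $P^{a/k}$. For a nonempty $S\subset\{1,\dots,k\}$ put $\chi_S(a)=\prod_{j\in S}a_j$. Let $\Q_S$ be the law of $P^{a/k}$ when $a$ has density $1+\chi_S$.

Let $t$ be the indicator vector of $S$, and consider the $1$-Lipschitz function
\[
g(x)=\frac{h_k}{\pi k}\cos\Big(\frac{\pi kx}{h_k}-\frac{\pi|S|}2\Big).
\]
By \eqref{eq:enc}, $g(P^{a/k}(f_t))=h_k\chi_S(a)/(\pi k)$. Hence $\dlip(\Q_S,\Q)\ge h_k/(\pi k)$ for every $S$.

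If $\Delta$ is an MMD with feature map $\psi$, Bessel's inequality gives
\[
\sum_S\Delta(\Q_S,\Q)^2=\sum_S\big\|\E[\chi_S(a)\psi(P^{a/k})]\big\|^2\le1 .
\]
So some $S$ has $\Delta(\Q_S,\Q)\le(2^k-1)^{-1/2}$. In the sliced case,
\[
\Delta(\Q_S,\Q)=\E_F\int_{-\|F\|_\infty}^{\|F\|_\infty}\big|\E_a[\chi_S(a)\mathbf 1\{P^{a/k}(F)\le x\}]\big|\,\ddr x .
\]
By Bessel's inequality the average of the integrand over $S$ is at most $(2^k-1)^{-1/2}$. So some $S$ has $\Delta(\Q_S,\Q)\le2(2^k-1)^{-1/2}\le3\cdot2^{-k/2}$.

\subsection*{Proof of Proposition~\ref{pr:sample}}

By \eqref{eq:feature} and independence, $\E\,\D(\tilde\Q_{(n)},\Q)^2\le1/n$. If $P_m$ is the empirical measure of $m$ draws from $P$, then $\E\rho(P_m,P)^2\le\E P(G^2)/m=1/m$. Using \eqref{eq:feature} again, $\E\,\D(\tilde\Q_{(n,m)},\tilde\Q_{(n)})\le m^{-1/2}$.

Definition~\ref{def:D} involves $O(n^2)$ values of $\rho$, each requiring $O(m^2)$ terms. For $m=n$ the plug-in estimator has risk at most $4/\sqrt n$. Since $\D\le\W_\W$, working with $O(\log n)$ digits adds at most $1/\sqrt n$.

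\subsection*{Proof of Proposition~\ref{pr:wow}}

\emph{The upper bound.} Let $M=|\Gamma_h|$. Move a probability onto $\Gamma_h$, and round its cumulative masses along the path down to multiples of $1/M$. The second operation moves a mass at most $1/M$ across each step, so the total cost is at most $(\sqrt d+1)h$. There are at most $\binom{2M-1}M\le4^M$ possible results. The empirical law on a set of this size has expected total variation error at most $\sqrt{4^M/n}$. Thus
\[
\E\,\W_\W(\tilde\Q_{(n)},\Q)\le Ch+\sqrt{d\,4^M/n}.
\]
For large $n$, the finest grid with $M\le(\log n)/3$ gives $C(\log n)^{-1/d}$. The inner sampling adds $\sup_P\E\W(P_n,P)\le Cn^{-1/(d+2)}$. The plug-in estimator is computed by linear programming, and thresholding it gives the test.

\emph{The lower bound.} Let $n\ge2$ and $k=\lceil40\log n\rceil$. By the Gilbert--Varshamov bound there is a subset of $\{\pm1\}^k$ of size at least $e^{k/8}\ge n^5$ whose Hamming distances are at least $k/4$. By \eqref{eq:enc}, the corresponding probabilities $P^{a/k}$ are $h_k/4$-separated in $\W$. Let $\Q_2$ be uniform on them.

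Take either $\Q_1=\Q_2$, or $\Q_1$ equal to the empirical law of $n^4$ independent draws from $\Q_2$. In the second case $\W_\W(\Q_1,\Q_2)\ge h_k/8$. Conditionally on the $n$ sampled indices being distinct, the data have the same law in both cases. The total variation distance is thus at most $1/8$. Every test therefore has radius at least $h_k/8$, and by Markov's inequality every estimator has risk at least $h_k/64$.

\subsection*{Proof of Theorem~\ref{th:est}: the upper bound}

We enumerate a net of the type introduced by \citet{KT}. Let $\mathcal N$ be the set of $\varphi:\Gamma_h\to h\Z$ with $\varphi(0)=0$ and $|\varphi(x)-\varphi(y)|\le|x-y|+h$ for all $x,y$. The increments of $\varphi$ along the path lie in $\{0,\pm h,\pm2h\}$. So $\mathcal N$ can be listed by checking at most $5^M$ candidates, where $M=|\Gamma_h|$.

If $f$ is $1$-Lipschitz and $f(0)=0$, then $h\lfloor f/h\rfloor\in\mathcal N$. Conversely, every $\varphi\in\mathcal N$ is within $h$, on the grid, of the $1$-Lipschitz function $x\mapsto\min_y(\varphi(y)+|x-y|)$.

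Round the observations to the grid, and maximize over $\mathcal N$ the one-dimensional Wasserstein distance, computed by sorting. The result is within $Ch$ of the value of $\dlip$ between the two hierarchical empirical laws. For large $n$ take the finest grid with $M\le\log n$. Then $5^M\le n^2$, and \eqref{eq:CL} gives the stated risk.

\subsection*{Proof of Theorem~\ref{th:est}: the lower bound}

\emph{Step 1: an exact formula.} Let $Z$ be a random vector in $\R^k$ with $|Z|_1\le1$, and let $\xi$ be an independent uniform sign. Let $\Q_1$ be the law of $P^{\xi Z}$ and $\Q_2$ the law of $\bar P=(P^Z+P^{-Z})/2$. We claim that
\begin{equation}\label{eq:exact}
\dlip(\Q_1,\Q_2)=\frac{h_k}2\max_{\sigma\in\{\pm1\}^k}\E|\sigma\cdot Z| .
\end{equation}
For a $1$-Lipschitz $f$, put $t_j=(f(x_j^+)-f(x_j^-))/h_k\in[-1,1]$. By \eqref{eq:enc}, $|P^{\xi Z}(f)-\bar P(f)|=h_k|t\cdot Z|/2$. This coupling and convexity in $t$ give the upper bound. For $f=f_\sigma$ we have $\bar P(f)=0$, so the Wasserstein distance equals $h_k\E|\sigma\cdot Z|/2$. This proves \eqref{eq:exact}. Its right-hand side is a norm maximization over a cube, a classical source of hardness \citep{BGKL}.

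\medskip
\emph{Step 2: encoding a formula.} Take a 3-CNF formula with $N$ variables, repeating literals if needed so that each clause has three. Let $k=N+1$ and let $e_1,\dots,e_k$ be the canonical basis. Given $\sigma\in\{\pm1\}^k$, declare variable $j$ true if $\sigma_j\ne\sigma_k$.

For a clause, let $b_1,b_2,b_3$ represent its literals, with $e_j$ for variable $j$ and $-e_j$ for its negation. Put $b_4=e_k$. The clause is violated exactly when the four signs $\sigma\cdot b_i$ agree. Consider the nine vectors
\[
b_i-b_j\ \ (i<j),\qquad b_1+b_2-b_3-b_4,\qquad b_1-b_2+b_3-b_4,\qquad b_1-b_2-b_3+b_4 .
\]
The sum of $|\sigma\cdot v|$ over these vectors $v$ is $0$ if the signs agree. It is $6+6=12$ if they split three against one, and $8+4=12$ if they split evenly.

Let $Z=v/4$, for a uniform clause and a uniform choice among its nine vectors. By \eqref{eq:exact},
\[
\dlip(\Q_1,\Q_2)=\frac{h_k}6\,\mathrm{val},
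\]
where $\mathrm{val}$ is the largest fraction of clauses satisfied by an assignment. All probabilities involved have at most nine atoms. This proves NP-hardness.

\medskip
\emph{Step 3: conclusion.} Suppose that an efficient estimator has $\mathcal R_n=o((\log n)^{-1/d})$. Fix a rational $b>0$ and run it on simulated samples with $n=\lceil2^{bN}\rceil$. Its risk is $o(h_k)$. By Markov's inequality it distinguishes $\mathrm{val}=1$ from $\mathrm{val}\le1-\delta$ with probability tending to one. The total time is polynomial in $n$ and $N$, with a degree that does not depend on $b$. For small $b$ this contradicts (H2).

\subsection*{Proof of Theorem~\ref{th:all}}

Suppose that an estimator has running time $O(n^a)$ and risk $O(n^{-\gamma})$. Fix an integer $k\ge3$, to be chosen at the end. In this proof the constants may depend on $\F$ and $k$, but the exponents do not.

\medskip
\emph{Step 1: a finite-dimensional part of $\F$.} Choose distinct dyadic points $x_*,x_0,\dots,x_k\in\X$, and let $P_*$ be uniform on them. For $v\in\R^{k+1}$ with $|v|_1\le1/(k+2)$, the measure
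\[
P_v=P_*+\sum_{i=0}^kv_i(\delta_{x_i}-\delta_{x_*})
\]
is a probability. Let $\Theta=\{(f(x_i)-f(x_*))_{i=0}^k:f\in\F\}$. If $\Q^\pm$ is the law of $P_{V^\pm}$, for random vectors $V^\pm$, then
\begin{equation}\label{eq:theta}
d_\F(\Q^+,\Q^-)=\sup_{\theta\in\Theta}\W(\theta\cdot V^+,\theta\cdot V^-).
\end{equation}
The set $\Theta$ is convex and symmetric, and it is bounded because $\mathcal I_\F$ is finite. It spans $\R^{k+1}$, since a small $v\neq0$ orthogonal to it would give $\mathcal I_\F(P_v,P_*)=0$. Hence its interior is nonempty and dense in it.

Write $\theta=(\theta_0,\theta')$, $\mu=\sup_\Theta|\theta_0|$ and $B=\binom k3$. Choose an interior point $\theta^*$ with $B\theta_0^*>(B-1)\mu$. Choose a positive integer $A$ and a rational $\tau$ such that
\begin{equation}\label{eq:const}
\theta^*+\{0\}\times[0,\theta_0^*/A]^k\subset\Theta,\qquad\frac2{\pi^2}(B-1)\mu<\tau<\frac2{\pi^2}B\theta_0^* .
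\end{equation}
The reduction will use $\F$ only through the two constants $A$ and $\tau$.

\medskip
\emph{Step 2: a formula as a trigonometric polynomial.} As is customary in parameterized complexity \citep{Chen}, split the $N$ variables of a 3-CNF formula into $k$ blocks of size $\lceil N/k\rceil$, adding unused variables if needed. Identify the assignments of a block with $\{0,\dots,q-1\}$, where $q=2^{\lceil N/k\rceil}$.

A \emph{pattern} $(I,\beta)$ consists of a set $I$ of three blocks and an assignment $\beta=(\beta_i)_{i\in I}$ that satisfies every clause whose variables all lie in these blocks. Let $M\le Bq^3$ be the number of patterns. If $M=0$ the formula is unsatisfiable, so assume $M\ge1$. A full assignment $\sigma$ agrees with a number $\nu(\sigma)\le B$ of patterns, with equality if and only if it satisfies the formula.

The Fej\'er kernel $F(x)=|q^{-1}\sum_{u=0}^{q-1}e^{2\pi\ii ux}|^2$ satisfies $F\ge0$, $F(0)=1$ and $\sum_{j=0}^{q-1}F(x-j/q)=1$. Define the $\Z^k$-periodic function
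\[
p(y)=\frac1M\sum_{(I,\beta)}\prod_{i\in I}F(y_i-\beta_i/q),\qquad y\in\R^k .
\]
Then $Mp(y)$ is the mean of $\nu(\sigma)$ when the $\sigma_i$ are independent and $\Pr(\sigma_i=j)=F(y_i-j/q)$. At $y=\sigma/q$ this law is concentrated on $\sigma$. Hence
\begin{equation}\label{eq:p}
p\ge0,\qquad M\max_yp(y)=\max_\sigma\nu(\sigma).
\end{equation}

Now draw a uniform pattern $(I,\beta)$. For $i\in I$, independently, let $Z_i$ be the difference of two independent uniform elements of $\{0,\dots,q-1\}$. Put $Z_i=0$ for $i\notin I$. Let $\phi$ be the fractional part of $\sum_{i\in I}\beta_iZ_i/q$. Then
\begin{equation}\label{eq:pchar}
\E\,e^{2\pi\ii(y\cdot Z-\phi)}=p(y).
\end{equation}

\medskip
\emph{Step 3: the polynomial as a Wasserstein distance.} Let $L=q^5$. Let $S^\pm$ be independent of $(Z,\phi)$, with densities $(1\pm\cos2\pi x)/L$ on $[0,L]$. Set
\[
V^\pm=q^{-6}\,(S^\pm-\phi,\;AZ).
\]
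For large $q$ we have $|V^\pm|_1\le1/(k+2)$. If $\theta_0=0$, the two projections in \eqref{eq:theta} have the same law. Otherwise
\[
\theta\cdot V^\pm=q^{-6}\theta_0(S^\pm+Y),\qquad Y=y\cdot Z-\phi,\quad y=A\theta'/\theta_0 .
\]
The distribution functions of $S^+$ and $S^-$ differ by $\mathbf 1_{[0,L]}(x)\sin(2\pi x)/(\pi L)$. Therefore
\[
\W(S^++Y,S^-+Y)=\frac1{\pi L}\int_\R\Big|\E\big[\sin(2\pi(x-Y))\,\mathbf 1_{[0,L]}(x-Y)\big]\Big|\,\ddr x .
\]
Replacing $\mathbf 1_{[0,L]}(x-Y)$ by $\mathbf 1_{[0,L]}(x)$ changes the integral by at most $2\E|Y|$. By \eqref{eq:pchar}, the new integral equals $p(y)\int_0^L|\sin2\pi x|\,\ddr x=2Lp(y)/\pi$. Since $\Theta$ is bounded, $|\theta_0Y|=O(q)$. Thus, uniformly over $\theta\in\Theta$ with $\theta_0\ne0$,
\[
q^6\,\W(\theta\cdot V^+,\theta\cdot V^-)=\frac2{\pi^2}|\theta_0|\,p(A\theta'/\theta_0)+O(q^{-4}).
\]
As $\theta$ ranges over the box in \eqref{eq:const}, the vector $A\theta'/\theta_0$ covers a full period of $p$. By \eqref{eq:theta} and \eqref{eq:p},
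\begin{align*}
q^6M\,d_\F(\Q^+,\Q^-)&\ge\tfrac2{\pi^2}B\theta_0^*-O(1/q)&&\text{if the formula is satisfiable,}\\
q^6M\,d_\F(\Q^+,\Q^-)&\le\tfrac2{\pi^2}(B-1)\mu+O(1/q)&&\text{otherwise.}
\end{align*}

\medskip
\emph{Step 4: conclusion.} Run the estimator on simulated samples from $\Q^\pm$ with $n=q^{\lceil11/\gamma\rceil}$. With probability $1-O(1/q)$ its error is at most $q^{-10}$. For large $N$, comparing its output with $\tau/(q^6M)$ then decides satisfiability.

Listing the patterns, simulating the samples and running the estimator take time $q^{a'}$ times a polynomial in $N$, where $a'$ depends only on $a$ and $\gamma$. Since $q\le2^{1+N/k}$, any $k>2a'/c_0$ contradicts (H1).

\subsection*{Proof of Theorem~\ref{th:test}: the upper bound}

By Markov's inequality, the estimator is within $20/\sqrt n$ of $\D(\Q_1,\Q_2)$ with probability at least $3/4$. On this event the test accepts if $\Q_1=\Q_2$, and rejects if $\D>40/\sqrt n$. By Theorem~\ref{th:reverse}, $\D\le40/\sqrt n$ implies $\dlip\le C(\log n)^{-1-1/d}$.

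\subsection*{Proof of Theorem~\ref{th:test}: the lower bound}

A periodic function of one linear form detects the planted case of (H3), a fact also exploited by \citet{SZB}. We need to realize this linear form as $P\mapsto P(f)$, with a Lipschitz constant of the optimal order.

\medskip
\emph{Step 1: spreading the hidden vector.} Let $U$ consist of the first $k$ columns of a Haar orthogonal matrix of size $2k$. By the theorem of \citet{Kashin} \citep[see][Chapter 6]{Pisier}, there is an absolute constant $A\ge1$ such that, with probability tending to one,
\[
|Uy|_1\ge\sqrt k\,|y|/A\qquad\text{for all }y\in\R^k .
\]
Fix such a $U$ and a unit vector $w$. The functional $Uy\mapsto w\cdot y$ has norm at most $A/\sqrt k$ with respect to $|\cdot|_1$. By the Hahn--Banach theorem there is $v\in\R^{2k}$ with $|v|_\infty\le A/\sqrt k$ and $v\cdot Uy=w\cdot y$ for all $y$. Hence
\[
t=\frac1{2A}\,(2\sqrt k\,v,\,-1)\in[-1,1]^{2k+1}.
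\]

\medskip
\emph{Step 2: the two laws.} Map a pair $(y,z)$ to the probability $P^Z$, where
\[
Z=\frac{(Uy,z)}{\max\{4k,|(Uy,z)|_1\}}\in\R^{2k+1}.
\]
This map does not use $w$. Let $\Q_1$ be the law of $P^Z$ for an input pair, and $\Q_2$ its law for a null pair. In the null case $\Q_1=\Q_2$.

Consider the planted case. By Markov's inequality, the event $|y|\le2\sqrt k$ has probability at least $1-1/(8\pi)$. On it $|(Uy,z)|_1\le2\sqrt2\,k+1\le4k$, so \eqref{eq:enc} gives
\[
P^Z(f_t)=\eta\,(2\sqrt k\,w\cdot y-z),\qquad\eta=\frac{h_{2k+1}}{16Ak}.
\]
The mean of $\cos(2\pi(2\sqrt k\,w\cdot y-z))$ is $\E\cos(2\pi\zeta)=e^{-\pi/16}$ for a planted pair, and zero for a null pair. In each case the mean of $\cos(2\pi P^Z(f_t)/\eta)$ differs from it by at most $1/(4\pi)$. The function $x\mapsto\frac\eta{2\pi}\cos(2\pi x/\eta)$ is $1$-Lipschitz, so
\[
\dlip(\Q_1,\Q_2)\ge\frac\eta{2\pi}\Big(e^{-\pi/16}-\frac1{2\pi}\Big)\ge c\,k^{-1-1/d}.
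\]

\medskip
\emph{Step 3: conclusion.} Suppose that an efficient test has $\epsilon_n=o((\log n)^{-1-1/d})$. Fix a rational $b>0$ and let $n=\lceil2^{bk}\rceil$, so that $\epsilon_n=o(k^{-1-1/d})$. Draw $U$. Simulate the first sample from $n$ input pairs, and the second from $n$ newly generated null pairs. By Step 2 the test identifies each case with error probability at most $1/4+o(1)$. The time is polynomial in $n$ and $k$, with a degree that does not depend on $b$. For small $b$ this contradicts (H3).

\subsection*{Proof of Corollary~\ref{co:opt}}

We may take $\gamma$ rational. Reject when the estimate of $\Delta$ exceeds $n^{-\gamma/2}$. If $\dlip>\omega(2n^{-\gamma/2})$, then $\Delta>2n^{-\gamma/2}$. By Markov's inequality this efficient test therefore has radius at most $\omega(2n^{-\gamma/2})$ for large $n$. The conclusion follows from Theorem~\ref{th:test}.

\subsection*{Proof of Theorem~\ref{th:dp}}

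Put $t=2\lceil2/\gamma\rceil+2$ and $n=q^{t/2-1}$, so that $n^{-\gamma}\le q^{-2}$.

\medskip
\emph{Step 1: tilting the first atoms.} Cut $\X$ into $2q$ slabs of equal width along the first coordinate, and label them by the $2q$ literals. Let $\ell(x)$ be the label of $x$. By \citet{Sethuraman}, $\Q_0$ is the law of $\tilde P=\sum_iJ_i\delta_{X_i}$. Here the $X_i$ are independent and uniform, and independent of the positive stick-breaking weights $(J_i)$.

Let $E$ be the event that $\ell(X_1),\dots,\ell(X_t)$ involve distinct variables. For an assignment $\sigma$ put
\[
H=\mathbf 1_E\prod_{i=1}^t\sigma(\ell(X_i)).
\]
For any $i\le t$, translating $X_i$ to the slab of the opposite literal preserves the joint law and changes the sign of $H$. In particular $\E H=0$. Let $\Q_\sigma$ be the law of $\tilde P$ after reweighting the underlying probability by $1+H/2$. Its density with respect to $\Q_0$ is $1+\E[H\mid\tilde P]/2$, which lies in $[1/2,3/2]$.

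\medskip
\emph{Step 2: a lower bound on the distance.} Let $\psi(x)$ be the distance from the first coordinate of $x$ to $(2q)^{-1}\Z$, and put $f(x)=\sigma(\ell(x))\psi(x)$. The function $f$ is $1$-Lipschitz and bounded by $1/(4q)$. The mean of $\psi$ on each slab is $1/(8q)$.

Expand $\tilde P(f)^t=(\sum_iJ_if(X_i))^t$, which is an absolutely convergent series. By the symmetry of Step 1, a term that omits one of $X_1,\dots,X_t$ is orthogonal to $H$. The remaining terms sum to $t!\prod_{i\le t}J_if(X_i)$. Hence
\[
\int P(f)^t\,\ddr(\Q_\sigma-\Q_0)(P)=\frac12\E\big[H\tilde P(f)^t\big]=\frac{t!}2\,\E[J_1\cdots J_t]\,\Pr(E)\,(8q)^{-t}.
\]
The function $x\mapsto x^t$ is $t(4q)^{1-t}$-Lipschitz on $[-1/(4q),1/(4q)]$, and $\Pr(E)\to1$ as $q\to\infty$. So there is $c_{t,\alpha}>0$ such that, for large $q$ and every $\sigma$,
\[
\dlip(\Q_\sigma,\Q_0)\ge c_{t,\alpha}/q\ge n^{-\gamma}.
\]

\medskip
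\emph{Step 3: conclusion.} Given $n$ input clauses, generate each probability of the first sample as follows. Draw $t$ independent uniform literals. If their variables are distinct, replace them by the next input clause. Draw $X_1,\dots,X_t$ uniformly in the corresponding slabs, and draw the other atoms and the weights as under $\Q_0$. The resulting law is $\Q_0$ for uniform clauses and $\Q_\sigma$ for planted clauses. Generate the second sample from $\Q_0$.

Truncating each series after $n$ atoms changes the law of the observations by at most $2n^2(\alpha/(1+\alpha))^n$ in total variation. The digits of the atoms are generated when they are read. The simulation thus takes time polynomial in $q$. A test as in the statement would distinguish the uniform law from every planted law with $q^{t/2-1}$ clauses and error $1/4+o(1)$. This contradicts (H4).

\end{document}
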